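# Convergence Limits of Exploration-First Sampling-based Kinodynamic Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree planners that apply random controls for random durations can approach optimal trajectories without a steering function. Li, Littlefield and Bekris showed this for uniform node selection, argued that it is impractically slow, and asked whether the exploration rules of EST or RRT converge faster. This work bounds what these rules can gain. The planners can be coupled so that, almost surely for all large $n$, the EST and RRT trees after $n$ iterations lie between the uniform trees after $n^{1/B}$ and $n^{B}$ iterations, for a constant $B$. Polylogarithmic convergence rates therefore agree up to constant factors, for every cost function. For EST, the result requires a uniformly reachable free space. For RRT, it requires that one propagation has a regular density, as it does for a kinematic point among Lipschitz obstacles. On a minimum-time benchmark for the kinematic point in an empty cube, the rate is determined exactly. The cost error of RRT is almost surely asymptotic to $C_*(\log\log n)^2/\log n$, with an explicit $C_*$, in every dimension $d\ge2$. Uniform selection has the same rate with a strictly smaller constant.

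## 1 Introduction

**Planning by Forward Propagation:** Many robot models can be simulated forward but cannot easily be steered between two given states. A tree planner for such a model selects a node, applies a control for some time, and keeps the result if no collision occurs. Once controls and durations are random, the main design choice is the selection rule. RRT (LaValle and Kuffner 2001) prefers nodes with large Voronoi cells. EST (Hsu et al. 2002) prefers nodes with few neighbors.

**An Open Question:** Li, Littlefield and Bekris (2016) proved that the naive random tree (NRT), which selects nodes uniformly, is asymptotically optimal. Its slow convergence led them to the cost-aware planners SST and SST\*. In their Section 4.1 they ask whether EST or RRT with the same random propagation is asymptotically optimal and, above all, whether it converges faster than NRT. A good rate would mean that cost-aware selection is unnecessary. Their experiments suggest that RRT improves slowly, but they prove no bound for it.

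**Summary of Contribution:** This paper answers the question under the assumptions of Section 3. Describe a node by the word $(i_1,\dots,i_k)$ if it results from the $i_1$-th propagation of the root, then the $i_2$-th propagation of that child, and so on. Call $i_1+\dots+i_k$ its *rank*.

a) *A rank law.* Almost surely, every collision-free node of rank $r$ appears at iteration $e^{\Theta(r)}$. This holds for NRT and EST under uniform reachability (Theorem 8), and for RRT under a regular propagation density (Theorem 12).

b) *A limit on exploration.* Under these assumptions, each planner reproduces the entire tree of the others after a polynomial change in the number of iterations (Corollary 13). If a random first edge is $\varepsilon$-optimal with probability at most a power of $\varepsilon$, none of them has a polynomial convergence rate (Corollary 14).

c) *An exact rate.* Consider a kinematic point in an empty cube that must reach a half-space at distance $L$ in minimum time, using edges of duration at most $T$. Suppose the optimal path is more than $T$ from the walls and $L/T$ is not an integer. In the plane, the best cost $Y_n$ of RRT then satisfies
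$$
Y_n-L\sim\frac{T\,(\lceil L/T\rceil+2)^2}{8\pi}\cdot\frac{(\log\log n)^2}{\log n}\qquad\text{almost surely.}
$$
Only the constant changes in higher dimensions. For NRT the constant is multiplied by an eigenvalue $\lambda<1$, so on this benchmark the Voronoi bias is asymptotically harmful (Theorem 18).

| | NRT | EST | RRT |
|---|---|---|---|
| Selection | Uniform | Inverse neighbor count | Voronoi volume |
| Rank law requires | Assumption 1 | Assumption 1 | Assumption 2 |
| Benchmark error divided by $(\log\log n)^2/\log n$ | $\to\lambda C_*$ | $\Theta(1)$ | $\to C_*$ |

*Table 1: The three planners under random propagation.*

**Paper Overview:** Section 2 reviews related work. Section 3 states the assumptions, and Section 4 describes the planners and their coupling. Section 5 contains the analysis, and Section 6 discusses its scope. Three supporting proofs appear in the appendices.

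## 2 Background

**Completeness and Optimality:** Geometric RRT, which steers toward its sample, almost surely converges to a suboptimal cost (Karaman and Frazzoli 2011). That proof uses the fact that late edges are short, which is false under random propagation. Bera et al. (2017) argue for the suboptimality of a version with finitely many inputs and a fixed time step. For random controls and durations, Kleinbort et al. (2019) proved probabilistic completeness.

**Cost-aware Planners:** SST uses path cost for both selection and pruning. Moncton and Frew (2026) identify and address a gap in its near-optimality proof. AO-RRT explores the state-cost space (Hauser and Zhou 2016), and its probability of missing a fixed cost tolerance decays exponentially (Kleinbort et al. 2020). Deshpande and How (2026) show that a tree covering a whole class of trajectories must be exponentially large in the horizon, and they avoid this by cost-based pruning. Their bound does not determine the error of a given randomized planner on a fixed problem.

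**Random Trees:** When independent uniform points attach to their nearest predecessors, shrinking Voronoi cells control the degrees (Berger et al. 2003). Logarithmic height bounds are known for that model and for geometric RRT (Anand and Devroye 2020; Lichev and Mitsche 2021). The present analysis also follows shrinking cells. Here, however, the nodes are dependent, and a child can land far from its parent. Appendix C pairs a first-moment bound with an embedded Galton–Watson process, which is the classical method for first-birth problems (Hammersley 1974; Kingman 1975; Biggins 1976).

**Closely Related Contributions:** Li et al. (2016, Section 5.2) estimate that NRT needs about $e^{1/\rho}$ iterations to draw a prescribed first edge of probability $\rho$. This is not a lower bound on cost, since many other edge sequences may be equally good. Papadopoulos et al. (2014) also prove asymptotic optimality of uniform selection, with upper bounds on its failure probability. They report simulations in which RRT-style selection is slower. Neither work determines the cost error or proves a comparison between selection rules.

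## 3 Problem Setup

The system is $\dot x=f(x,u)$, with $x\in\mathbb R^d$, $d\ge2$ and $u\in\mathbb U$. The free space $\mathbb X_f$ is compact and contains the start $x_0$. Lengths are scaled so that $\mu(\mathbb X_f)=1$, where $\mu$ is Lebesgue measure. The ball of radius $s$ about $x$ is $\mathcal B_s(x)$, and its volume is $\omega s^d$.

A *random edge* from $x$ applies a constant control $u$, drawn from a fixed distribution, for an independent duration $t$ that is uniform on $[0,T]$. This is the procedure `MonteCarlo-Prop` of Li et al. Let $P(x,E)$ be the probability that the edge stays in $\mathbb X_f$ and ends in $E$. Write $Ph(x)=\int h(z)P(x,dz)$, and let $P^j$ be the $j$-step kernel. The letters $c,C$ denote positive deterministic constants that may change from line to line.

**Assumption 1** (Uniform Reachability). *For every $s>0$ there are $k$ and $c$ such that $\sum_{j=1}^kP^j(x,\mathcal B_s(z))\ge c$ for all $x,z\in\mathbb X_f$.*

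This assumption does not require full actuation. The analysis of RRT uses a stronger one.

**Assumption 2** (Regular Propagation Density).

- *$\mu(\mathbb X_f\cap\mathcal B_s(x))\ge cs^d$ for all $x\in\mathbb X_f$ and $s\le\operatorname{diam}\mathbb X_f$.*
- *$P(x,\cdot)$ has a density $p(x,z)\le C\|x-z\|^{\sigma-d}$, for some $\sigma\in(0,1]$.*
- *Say that $x$ leads to $z$ if $p$ has a positive lower bound on a neighborhood of $(x,z)$ in $\mathbb X_f\times\mathbb X_f$. For all $x,z\in\mathbb X_f$, a chain of one or more such steps goes from $x$ to $z$.*

**Definition 3** (Kinematic Point). *The kinematic point is the system $\dot x=u$, where $u$ has a uniform direction and an independent speed uniform on $[0,1]$.*

For $d=2$ this is the first benchmark system of Li et al. The displacement along a random edge has density $\varphi(\|\cdot\|)$, where
$$
\varphi(s)=\frac{\log(T/s)}{T\,d\,\omega\,s^{d-1}}\quad\text{for }0<s<T,\qquad \varphi(s)=0\quad\text{for }s\ge T .
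$$

**Lemma 4.** *Assumption 2 implies Assumption 1. If $\mathbb X_f$ is the closure of a bounded connected Lipschitz domain, then Assumption 2 holds for:*

*(a) the kinematic point, with any $T$;*

*(b) the system $\dot x=F(x)+G(x)u$, with $u$ uniform in the unit ball of $\mathbb R^d$ and $T$ sufficiently small, provided that $F,G$ are bounded in $C^2$, $G^{-1}$ exists and is bounded, and $\sup\|G^{-1}F\|<1$.*

The proof is in Appendix A.

Given a goal region and a cost function, $Y_n^{ALG}$ denotes the least cost of a tree path from the root to a node in the goal after $n$ iterations. It is infinite if there is no such node.

## 4 Algorithms

### 4.1 Three Selection Rules

All three planners follow Algorithm 1. The creation of the root counts as iteration 1.

> **Algorithm 1:** `RANDOM_PROPAGATION_TREE`
>
> 1. Set $V_1=\{x_0\}$.
> 2. For $m=2,3,\dots$, select a node of $V_{m-1}$ and draw a random edge from it.
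> 3. If the edge stays in $\mathbb X_f$, add it and its endpoint to obtain $V_m$. Otherwise set $V_m=V_{m-1}$.

- **NRT** selects uniformly.
- **EST** selects $v$ with probability proportional to $1/|V_{m-1}\cap\mathcal B_\rho(v)|$, for a fixed radius $\rho>0$.
- **RRT** selects the node nearest, in Euclidean distance, to a uniform sample of $\mathbb X_f$.

Let $\mathcal F_m$ be the history of the planner through iteration $m$.

### 4.2 Shared Samples

**Definition 5** (Words). *A word is a finite sequence $w=(i_1,\dots,i_k)$ of positive integers. Its depth is $|w|=k$ and its rank is $r(w)=i_1+\dots+i_k$. Each nonempty word carries an independent random pair $(u_w,t_w)$, distributed as in a random edge. The trajectory of $w$ starts at $x_0$ and applies the pairs of its successive prefixes. The word is valid if this trajectory stays in $\mathbb X_f$.*

Identify the root with the empty word. When a planner selects the node $w$ for the $i$-th time, let it use the pair of the word $(w,i)$. This pair has not been examined before, so the planner has its usual distribution. Using the same pairs for all three planners couples them.

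Let $\tau(w)$ be the iteration at which $w$ becomes a node, with $\tau(w)=\infty$ if it never does. A planner obeys the **rank law** if there are constants $a_1,a_2>0$ and an almost surely finite random variable $\Gamma$ such that
$$
a_1r(w)-\Gamma\ \le\ \log\tau(w)\ \le\ a_2r(w)+\Gamma\qquad\text{for every valid }w. \tag{1}
$$

## 5 Analysis

Section 5.1 relates rank to accumulated selection probability. Sections 5.2 and 5.3 prove the rank law. Section 5.4 derives its consequences for path cost, and Section 5.5 computes the exact rate.

Throughout, $\Gamma$ is an almost surely finite random variable. It may change from line to line but never depends on $w$ or $n$. An inequality $S\le S'+\mathcal E$ means that for every $\eta>0$ there are a constant $C_\eta$ and such a variable $\Gamma_\eta$ with
$$
S\le S'+\eta\,r(w)+C_\eta|w|+\Gamma_\eta
$$
for all valid words $w$ under consideration and all finite $n\le\tau(w)$.

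### 5.1 Properties of the Shared Samples

Put $\ell(w)=\sum_j\log(2i_j^2)$. Then $\ell(w)\le2r(w)$ and $\ell(w)\le\mathcal E$.

**Lemma 6.** *For each word $w$, let $\xi_m^w$ be $\mathcal F_m$-measurable and let $c_m^w$ be $\mathcal F_{m-1}$-measurable, with $\mathbb E[e^{\xi_m^w}\mid\mathcal F_{m-1}]\le e^{c_m^w}$. Then almost surely, for all $w$ and $n$,*
$$
\sum_{m\le n}\xi_m^w\le\sum_{m\le n}c_m^w+\ell(w)+\Gamma .
$$

**Proof:** The process $\exp\sum_{m\le n}(\xi_m^w-c_m^w)$ is a nonnegative supermartingale starting at 1. It ever exceeds $e^{\ell(w)+x}$ with probability at most $e^{-\ell(w)-x}$. Since $\sum_we^{-\ell(w)}=\sum_k(\pi^2/12)^k<\infty$, the union bound over all words tends to zero as $x\to\infty$. ∎

Fix a word $w$. Its *tip* at iteration $m$ is its longest prefix in $V_{m-1}$. There is no tip once $w$ has been added or the edge of one of its prefixes has been rejected. A valid word thus has a tip exactly when $2\le m\le\tau(w)$.

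Let $\chi_m$ indicate that iteration $m$ selects the tip, and define
$$
q_m=\mathbb E[\chi_m\mid\mathcal F_{m-1}],\qquad N_n=\sum_{m\le n}\chi_m,\qquad A_n=\sum_{m\le n}q_m .
$$
Then $N_n\le r(w)$, with equality at $n=\tau(w)$.

**Lemma 7.** *For any selection rule, $A_n\le5r(w)+\Gamma$ and $|N_n-A_n|\le\mathcal E$. If $\tau(w)<\infty$, then $r(w)\le e^3A_{\tau(w)}+\Gamma$.*

**Proof:** For each fixed real $\theta$, Lemma 6 gives
$$
\theta N_n\le(e^\theta-1)A_n+\ell(w)+\Gamma .
$$
The choices $\theta=-1$ and $\theta=3$ give the first and last claims. For $0<\eta\le1$, the choices $\theta=\pm\eta$ give $|N_n-A_n|\le\eta A_n+(\ell(w)+\Gamma)/\eta$. Together with the first claim, this gives the second. ∎

### 5.2 NRT and EST: Comparable Selection Probabilities

**Theorem 8.** *Under Assumption 1, NRT and EST obey the rank law.*

**Proof:** It suffices to show that almost surely, for all large $m$, every node has selection probability between $c/m$ and $C/m$. Then $c\log n-\Gamma\le A_n\le C\log n+\Gamma$ for finite $n\le\tau(w)$. Lemma 7 shows that $\tau(w)$ is finite and satisfies (1).

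Assumption 1 implies $\inf_xP(x,\mathbb X_f)>0$. By the martingale strong law, $cm\le|V_m|\le m$ for all large $m$. This settles NRT.

For EST, partition $\mathbb X_f$ into $M$ sets of diameter at most $\rho$. The nodes in each set have total weight at most 1, and every node has weight at least $1/|V_{m-1}|$. The total weight is therefore between 1 and $M$. So $v$ is selected with probability between $1/(Mm)$ and $1/|V_{m-1}\cap\mathcal B_\rho(v)|$.

It remains to bound the neighbor counts from below. For measurable $h:\mathbb X_f\to[0,1]$, write $\nu_mh=\sum_{v\in V_m}h(v)$. The conditional mean of $\nu_mh-\nu_{m-1}h$ is at least $\nu_{m-1}(Ph)/(Mm)$. The martingale strong law gives
$$
\nu_{2m}h\ge\frac{\nu_m(Ph)}{2M}-o(m).
$$
Take $h$ to be the indicator of $\mathcal B_{\rho/2}(z)$, iterate this bound, and apply Assumption 1:
$$
k\,\nu_{2^km}h\ \ge\ (2M)^{-k}\sum_{j=1}^k\nu_m(P^jh)-o(m)\ \ge\ cm-o(m).
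$$
Apply this to every $z$ in a finite $\rho/2$-net of $\mathbb X_f$. Each $\mathcal B_\rho(v)$ contains one of these balls, so it eventually contains at least $cm$ nodes of $V_{m-1}$. ∎

### 5.3 RRT: Following the Voronoi Cells

Individual Voronoi volumes fluctuate, so the preceding argument does not apply to RRT. The approach here measures how much a cell shrinks on a logarithmic scale. The expected shrinkage turns out to be comparable to the selection probability.

Assumption 2 holds throughout this section. Let $Q_m(E)$ be the probability, given $\mathcal F_{m-1}$, that iteration $m$ adds a node in $E$.

**Lemma 9.** *There are constants such that, almost surely, all sufficiently late iterations $m$ have the following properties, where $h_m=(C\log m/m)^{1/d}$:*

*(R1) $Q_m(E)\ge c\mu(E)$ for measurable $E\subseteq\mathbb X_f$.*

*(R2) $\operatorname{dist}(y,V_{m-1})\le h_m\le1$ for all $y\in\mathbb X_f$.*

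*(R3) $\int_{\mathbb X_f}\operatorname{dist}(y,V_{m-1})^d\,dy\le C/m$.*

*(R4) $Q_m(\mathcal B_s(y))\le Cs^d+Ch_m^ds^\sigma$ for all $y\in\mathbb X_f$ and $s>0$.*

The proof is in Appendix B. Call an iteration with these properties *regular*. Regularity is determined by $\mathcal F_{m-1}$. The irregular iterations involve only finitely many nodes, so their contributions to the sums below are absorbed in $\Gamma$.

The nodes are almost surely distinct. Define the cell
$$
\mathcal C_m(v)=\{y\in\mathbb X_f:\|y-v\|=\operatorname{dist}(y,V_m)\}.
$$
If $v$ is the tip, then $q_m=\mu(\mathcal C_{m-1}(v))$. For a node $v$ added at iteration $b$, let $\delta_v=\operatorname{dist}(v,V_{b-1})$ and put
$$
J_v=b\,\mu(\mathcal C_b(v)),\qquad I_v=\log_+\frac1{b\,\omega(\delta_v/2)^d},\qquad G_v=\log(1+J_v)+I_v .
$$
For the root, $J_v=1$ and $I_v=0$. Thus $G_v$ is large when $v$ starts with an unusually large cell or an unusually close neighbor.

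**Lemma 10.** *For every valid $w$, the sum of $G_v$ over the prefixes of $w$ that become nodes is at most $C(|w|+\ell(w))+\Gamma$.*

**Proof:** The density bound in Assumption 2 gives
$$
P(x,E)\le C\mu(E)^{\sigma/d}. \tag{2}
$$
Consider a regular iteration $b$, and view $J$ and $I$ as functions of the position $z$ of the new node. By Fubini's theorem and (R3),
$$
\int J(z)\,dz\le b\,\omega\int_{\mathbb X_f}\operatorname{dist}(y,V_{b-1})^d\,dy\le C .
$$
Hence $\mu\{J>x\}\le C/x$. The set $\{I>x\}$ is covered by at most $b$ balls of volume $2^de^{-x}/b$.

By (2), $G$ has an exponential tail, whichever node is selected. So $\mathbb E[e^{cG}\mid\mathcal F_{b-1},\text{ selected node}]\le C$, where $G=0$ for a rejected edge. Apply Lemma 6 with $c_m=0$. Take $\xi_m=cG-\log C$ at regular iterations that use the pair of a prefix of $w$, and $\xi_m=0$ otherwise. ∎

For a node $v$, define the measure
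$$
M_v(E)=\int_E\frac{dy}{\omega\|y-v\|^d}.
$$
Let $\mathcal B[a]$ be the ball of *volume* $a$ centered at $v$. Then $M_v(\mathcal B[a']\setminus\mathcal B[a])=\log(a'/a)$ for $a'\ge a$. Since the integrand decreases with distance from $v$,
$$
M_v(E\setminus\mathcal B[a])\le\log\big(1+\mu(E)/a\big). \tag{3}
$$
A point $y$ leaves the cell of $v$ exactly when a new node lands in the open ball $B_y$ of radius $\|y-v\|$ about $y$. The density of $M_v$ at $y$ is $1/\mu(B_y)$, which is the reason for choosing this measure.

**Lemma 11.** *Let $D\subseteq\mathbb X_f$ and $\beta_-,\beta_+,\vartheta>0$. Suppose that every node $v\in D$ satisfies:*

*(i) at regular iterations $m$ beyond a fixed index, for all $y\in\mathcal C_{m-1}(v)$,*
$$
\beta_-\mu(B_y)\le Q_m(B_y)\le\beta_+\mu(B_y)+Ch_m^d\|y-v\|^\sigma;
$$

*(ii) $M_v\big((\mathbb X_f\cap\mathcal B[1/b])\setminus\mathcal B[1/b']\big)\ge\vartheta\log(b'/b)-C$ whenever $1\le b\le b'$.*

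*Then for each $\zeta\in(0,1)$, the valid words whose prefixes all end in $D$ satisfy*
$$
\beta_-A_n\le(1+\zeta\beta_-)\log n+\mathcal E,\qquad \vartheta\log n\le\beta_+A_n+\mathcal E. \tag{4}
$$

**Proof:** Treat the iterations before the index in (i) as irregular. When $v$ is the tip, let $S_m=\mathcal C_{m-1}(v)\setminus\mathcal C_m(v)$ be the part of its cell that is lost, and set
$$
\Delta_m=M_v(S_m),\qquad \Delta'_m=M_v(S_m\setminus\mathcal B[\zeta/m]).
$$
Put $e_m=h_m^{d+\sigma}$, which is summable.

*Step 1: conditional means.* At a regular iteration, $\mathcal C_{m-1}(v)\subseteq\mathcal B_{h_m}(v)$ and
$$
\mathbb E[\Delta_m\mid\mathcal F_{m-1}]=\int_{\mathcal C_{m-1}(v)}\frac{Q_m(B_y)}{\mu(B_y)}\,dy .
$$
The same formula holds for $\Delta'_m$, with $\mathcal B[\zeta/m]$ removed from the domain. For $v\in D$, condition (i) gives
$$
\mathbb E[\Delta_m\mid\mathcal F_{m-1}]\le\beta_+q_m+Ce_m,\qquad 
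\mathbb E[\Delta'_m\mid\mathcal F_{m-1}]\ge\beta_-(q_m-\zeta/m). \tag{5}
$$

*Step 2: fluctuations.* If the new node is at distance $s$ from $v$, then $S_m$ lies outside $\mathcal B_{s/2}(v)$. By (3), $\Delta_m\le\log(1+\Xi)$, where $\Xi=2^dq_m/(\omega s^d)$. Set $\Xi=0$ if no node is added. At a regular iteration $q_m\le\omega h_m^d$, so (R4) gives
$$
\mathbb P(\Xi\ge z\mid\mathcal F_{m-1})\le Cq_m/z+Ce_mz^{-\sigma/d}\qquad(z>0).
$$
Let $\theta_0=\sigma/(4d)$. Then $\Delta_m^2e^{\theta_0\Delta_m}\le C\min(\Xi^2,\Xi^{2\theta_0})$. Summing over dyadic ranges of $\Xi$ yields
$$
\mathbb E[\Delta_m^2e^{\theta_0\Delta_m}\mid\mathcal F_{m-1}]\le C(q_m+e_m).
$$
For $|\theta|\le\theta_0$, Taylor's theorem shows that Lemma 6 applies on regular iterations with
$$
\xi_m=\theta\big(\Delta_m-\mathbb E[\Delta_m\mid\mathcal F_{m-1}]\big),\qquad c_m=C\theta^2(q_m+e_m).
$$
The same holds for $\Delta'_m$, since $0\le\Delta'_m\le\Delta_m$.

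Using both signs of $\theta$, each sum differs from the sum of its conditional means by at most $C|\theta|A_n+(\ell(w)+\Gamma)/|\theta|$. Since $A_n\le5r(w)+\Gamma$ and $\theta$ is arbitrarily small, the difference is at most $\mathcal E$. With (5),
$$
\sum_{m\le n}\Delta_m\le\beta_+A_n+\mathcal E,\qquad 
\beta_-A_n\le\sum_{m\le n}\Delta'_m+\zeta\beta_-\log n+\mathcal E. \tag{6}
$$

*Step 3: telescoping.* Up to iteration $n$, each tip $v$ serves during an interval $b<m\le b'$, where $b=\tau(v)$. The terms $\log(b'/b)$ sum to $\log n$. The sets $S_m$ of one tip are disjoint, so (3) gives
$$
\sum_{b<m\le b'}\Delta'_m\le M_v\big(\mathcal C_b(v)\setminus\mathcal B[\zeta/b']\big)\le\log\frac{b'}b+G_v+\log\frac1\zeta .
$$
Sum over the tips and use Lemma 10 and (6). This proves the first inequality in (4).

For the second, consider the shell in (ii). The cell $\mathcal C_b(v)$ contains $\mathbb X_f\cap\mathcal B_{\delta_v/2}(v)$, so the part of the shell outside it has $M_v$-measure at most $I_v$. The part inside $\mathcal C_{b'}(v)$ is bounded by (3). Hence
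$$
\sum_{b<m\le b'}\Delta_m=M_v\big(\mathcal C_b(v)\setminus\mathcal C_{b'}(v)\big)\ge\vartheta\log\frac{b'}b-C-I_v-\log\big(1+b'\mu(\mathcal C_{b'}(v))\big).
$$
Let $A(v)=\sum_{b<m\le b'}q_m$. If $b'\ge2b$, then $b'\mu(\mathcal C_{b'}(v))\le2A(v)$, because cells only shrink. For every $\eta>0$ it follows that
$$
\sum_{b<m\le b'}\Delta_m\ge\vartheta\log\frac{b'}b-G_v-\eta A(v)-C_\eta .
$$
If $b'<2b$, this holds trivially once $C_\eta\ge\vartheta\log2$. Summing over the tips and using Lemmas 7 and 10 and (6) completes the proof. ∎

**Theorem 12.** *Under Assumption 2, RRT obeys the rank law.*

**Proof:** Apply Lemma 11 with $D=\mathbb X_f$. Condition (i) follows from (R1), (R4) and the volume condition in Assumption 2. That condition also gives $\mu(\mathbb X_f\cap\mathcal B[a])\ge c_0a$ for $a\le1$ and some $c_0\in(0,1)$. The part of $\mathbb X_f$ between $\mathcal B[c_0a/2]$ and $\mathcal B[a]$ therefore has $M_v$-measure at least $c_0/2$. Adding consecutive shells gives (ii).

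The second inequality in (4) and Lemma 7 give $\log n\le Cr(w)+\Gamma$ for all finite $n\le\tau(w)$. So $\tau(w)$ is finite and the upper bound in (1) holds. The first inequality, at $n=\tau(w)$, gives a constant $C_1$ with
$$
r(w)\le C_1\big(\log\tau(w)+|w|\big)+\Gamma. \tag{7}
$$

It remains to remove the depth term. Fix $x,\theta,\epsilon>0$. Each of the $|w|$ tips, with its interval $(b,b']$, is of at least one of three kinds.

- *$J_v>x$.* By Lemma 10 there are at most $(Cr(w)+\Gamma)/\log(1+x)$ such tips.
- *$b'>(1+\epsilon)b$.* There are at most $\log\tau(w)/\log(1+\epsilon)$ such tips.
- *$J_v\le x$ and $b'\le(1+\epsilon)b$.* Consider the iterations at which the tip has $J_v\le x$ and $m\le(1+\epsilon)b$. There $q_m\le x/b$, so these $q_m$ sum to at most $\epsilon x|w|$. Apply Lemma 6 to $\theta\chi_m$ on these iterations. Each tip of this kind is selected in one of them, so there are at most $((e^\theta\epsilon x+2)r(w)+\Gamma)/\theta$ such tips.

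Choose $x$ and $\theta$ large, and then $\epsilon$ small. This gives $|w|\le r(w)/(2C_1)+C\log\tau(w)+\Gamma$. Substituting into (7) proves the lower bound in (1). ∎

### 5.4 Consequences for Path Cost

Let $\mathcal T_n^{ALG}$ be the tree after $\lfloor n\rfloor$ iterations.

**Corollary 13.** *Let $ALG$ be EST under Assumption 1, or RRT under Assumption 2. There is a constant $B\ge1$ such that, with shared samples, almost surely for all large $n$,*
$$
\mathcal T^{NRT}_{n^{1/B}}\subseteq\mathcal T_n^{ALG}\subseteq\mathcal T^{NRT}_{n^B}.
$$
*Consequently $Y^{NRT}_{n^B}\le Y_n^{ALG}\le Y^{NRT}_{n^{1/B}}$, simultaneously for all goals and cost functions.*

**Proof:** Choose $a_1,a_2$ that work in (1) for both planners. Either planner's value of $\log\tau(w)$ is at most $a_2/a_1$ times the other's, plus $\Gamma$. Any $B>a_2/a_1$ suffices. ∎

Replacing $n$ by $n^B$ changes a polylogarithmic rate only by a constant factor. The next result shows that faster rates require an unusually favorable first edge.

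**Corollary 14.** *Consider NRT or EST under Assumption 1, or RRT under Assumption 2. Let $x_0$ lie outside the goal, and let $c^*$ be the infimum of solution costs. Suppose that a random edge from $x_0$ is the first edge of some solution of cost at most $c^*+\varepsilon$ with probability at most $C\varepsilon^{a}$, for some $a>0$. Then almost surely*
$$
Y_n-c^*\ge(\log n)^{-1/a-o(1)}.
$$

**Proof:** By (1), for large $j$ and $\log n\le2^j$, every word in the tree has first letter at most $C2^j$. The probability that one of these first edges begins a solution with error at most $2^{-j(1+\eta)/a}$ is $O(2^{-j\eta})$. Apply the Borel–Cantelli lemma for each rational $\eta>0$. ∎

### 5.5 Kinematic Point: The Exact Rate

**Definition 15** (Benchmark). *The kinematic point moves in $\mathbb X_f=[-\frac12,\frac12]^d$ from $x_0=0$. The goal is $\{x:x_1\ge L\}$ and the cost is duration. The parameters $L,T>0$ satisfy $L+T<\frac12$ and $L/T\notin\mathbb Z$.*

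The optimal cost is $L$. With $u_1$ the first coordinate of a random control, define
$$
K=\lceil L/T\rceil,\qquad\gamma=1+\frac{K(d-1)}2,\qquad\kappa=\frac1T\,\mathbb E\frac1{1-u_1},\qquad C_*=\frac{\gamma^2}{4\kappa}.
$$
As $y\to0$, the probability $\mathbb P(1-u_1\le y)$ has order $y^\alpha$ with $\alpha=(d+1)/2>1$. Hence $\kappa$ is finite. For $d=2$,
$$
\kappa=\frac1T\int_0^1\frac{dv}{\sqrt{1-v^2}}=\frac{\pi}{2T},\qquad C_*=\frac{T(K+2)^2}{8\pi}.
$$

The cube is convex, so $p(x,z)=\varphi(\|x-z\|)$. The operator $P$ is compact and self-adjoint on $L^2(\mathbb X_f)$. Let $\lambda>0$ be its largest eigenvalue.

Call a word *interior* if its duration is at most $\frac12-T$. Such a word is valid, and all its prefixes end in $D=\{x:\mathcal B_T(x)\subseteq\mathbb X_f\}$.

**Lemma 16.** *On the benchmark, $\lambda<1$. Interior words satisfy*
$$
|\log\tau^{RRT}(w)-r(w)|\le\mathcal E,\qquad|\log\tau^{NRT}(w)-\lambda r(w)|\le\mathcal E .
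$$

**Proof:** Consider RRT at a late regular iteration, and write $h=h_m$. Let $v\in D$ and $y\in\mathcal C_{m-1}(v)$, so that $B_y\subseteq\mathcal B_{2h}(v)\subseteq\mathbb X_f$. A sample $x$ selects a node within distance $h$ of $x$. The distance from that node to any point of $B_y$ differs from $\|x-v\|$ by at most $3h$. Since $\varphi$ is nonincreasing,
$$
\mu(B_y)\int_{\mathbb R^d}\varphi(\|x\|+3h)\,dx\ \le\ Q_m(B_y)\ \le\ \mu(B_y)\int_{\|x\|\ge6h}\varphi(\|x\|-3h)\,dx+Ch^d\|y-v\|^\sigma .
$$
The last term uses (2) for samples within $6h$ of $v$. Both integrands are dominated by $\varphi(\|x\|/2)$, so both integrals tend to 1 as $h\to0$.

Condition (i) of Lemma 11 thus holds with $\beta_\pm=1\pm\zeta$, for any $\zeta\in(0,1)$. Condition (ii) holds with $\vartheta=1$, because $\mathcal B_T(v)\subseteq\mathbb X_f$. Both $A_{\tau(w)}$ and $\log\tau(w)$ are at most $Cr(w)+\Gamma$, and $\zeta$ is arbitrary. So (4) and Lemma 7 give the claim for RRT.

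For NRT, take a nonnegative eigenfunction $\psi$ for $\lambda$. One exists because taking absolute values does not decrease the Rayleigh quotient. The displacement density lies in $L^s$ for some $s>1$, so repeated use of Young's inequality shows that $\psi$ is bounded, and hence continuous. If $\psi(x)=0$, then $\psi$ vanishes on $\mathcal B_T(x)\cap\mathbb X_f$, and by connectedness everywhere. Therefore $\min\psi>0$. Moreover,
$$
\lambda\int\psi=\int\psi(z)P(z,\mathbb X_f)\,dz<\int\psi,
$$
since edges near the boundary can be rejected. So $\lambda<1$.

Let $\Psi_m=\sum_{v\in V_m}\psi(v)$, which is almost surely of order $m$. Then
$$
\log\Psi_m-\log\Psi_{m-1}=\frac{\Psi_m-\Psi_{m-1}}{\Psi_{m-1}}+O(\Psi_{m-1}^{-2}).
$$
The fraction has conditional mean $\lambda/|V_{m-1}|$ and conditional variance $O(\Psi_{m-1}^{-2})$. These variances are almost surely summable, so the centered sum converges. Since $q_m=1/|V_{m-1}|$, it follows that $|\lambda A_n-\log n|\le\Gamma$ for $n\le\tau(w)$. Lemma 7 finishes the proof. ∎

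What remains does not involve a selection rule. A *solution word* is a valid word that ends in the goal. Let $Z(R)$ be the least value of $\text{cost}-L$ among solution words of rank at most $R$.

**Lemma 17.** *On the benchmark, almost surely:*

*(a) all but finitely many interior solution words satisfy $|w|\le r(w)^{2/3}$;*

*(b) $Z(R)\sim C_*(\log R)^2/R$ as $R\to\infty$.*

The proof is in Appendix C. Informally, very short edges produce about $e^{2\sqrt{\kappa R\varepsilon}}$ nodes near the root while losing only $\varepsilon$ in cost. Each of them reaches the goal by $K$ accurate long edges with probability about $R^{-\gamma}$. The two quantities balance at $\varepsilon=C_*(\log R)^2/R$.

**Theorem 18.** *On the benchmark of Definition 15, in every dimension $d\ge2$, almost surely*
$$
Y_n^{RRT}-L\sim C_*\frac{(\log\log n)^2}{\log n},\qquad 
Y_n^{NRT}-L\sim\lambda\,C_*\frac{(\log\log n)^2}{\log n},
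$$
*where $0<\lambda<1$. Also $Y_n^{EST}-L=\Theta\big((\log\log n)^2/\log n\big)$ almost surely.*

**Proof:** Put $\Lambda=1$ for RRT and $\Lambda=\lambda$ for NRT. By Lemmas 16 and 17(a), $\log\tau(w)/r(w)\to\Lambda$ uniformly over interior solution words as $r(w)\to\infty$. Only finitely many words have bounded rank, and every solution word with small enough error is interior. Since $Z(R)\to0$, for every $\eta\in(0,1)$ and all large $n$,
$$
Z\Big(\frac{(1+\eta)\log n}\Lambda\Big)\le Y_n-L\le Z\Big(\frac{(1-\eta)\log n}\Lambda\Big).
$$
Apply Lemma 17(b) and let $\eta\to0$. For EST, Theorem 8 gives $Z(C\log n)\le Y_n-L\le Z(c\log n)$ for all large $n$. ∎

On this benchmark, RRT therefore needs $n^{1/\lambda+o(1)}$ iterations to match the cost that NRT reaches in $n$. Reaching error $\varepsilon$ takes RRT
$$
\exp\big((C_*+o(1))\,\varepsilon^{-1}\log^2(1/\varepsilon)\big)
$$
iterations.

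## 6 Discussion and Conclusion

Under the stated assumptions, the exploration rules of EST and RRT change the order in which trajectories are found by no more than a polynomial rescaling of time. On the benchmark, all three planners are asymptotically optimal, and all three need a number of iterations exponential in $1/\varepsilon$. This supports the decision of Li et al. to use path cost during selection.

**Finite-time Behavior:** The results concern a fixed problem as $n\to\infty$. The constant $B$ depends on the problem, and no bound is given on when the asymptotic regime begins. Exploration can still be very valuable for finding a first solution.

**The Role of Reachability:** Some reachability condition is necessary for RRT. Take $\dot x=u$ in the cube, starting at 0, with $u$ uniform on $\{\|u\|\le1,\ u_1\ge\frac12\}$. All nodes lie in a cone, and the cell of the root always contains the part of the polar cone inside the cube. The root is then selected $\Theta(n)$ times, and the rank law fails.

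**Other Systems and Variants:** The RRT analysis does not cover goal biasing, or systems whose single edges reach only a lower-dimensional set. The exact rate also uses the availability of arbitrarily short durations. Extending the rank law for RRT to Assumption 1 alone, and finding a limiting constant for EST, remain open.

## Appendix A

This appendix proves Lemma 4, which supplies systems that satisfy the assumptions.

**Proof:** Under Assumption 2, every relative neighborhood in $\mathbb X_f$ has positive volume. A chain of $j$ steps from $x$ to $z$ therefore bounds the density of $P^j$ from below near $(x,z)$. By compactness, the density of $\sum_{j\le k}P^j$ is bounded below everywhere for some $k$. This gives Assumption 1.

Consider systems (a) and (b), first ignoring collisions. In case (a), the endpoint density is at most $C\|x-z\|^{1/2-d}$, and it is bounded below for $\|x-z\|\le T/2$. Edges are straight.

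In case (b), let $z(u)$ be the endpoint for fixed $x$ and $t\le T$. The map
$$
u\mapsto G(x)^{-1}\Big(\frac{z(u)-x}t-F(x)\Big)
$$
is within $O(T)$ of the identity in $C^1$. For small $T$ it is injective on the unit ball, its Jacobian lies in $[\frac12,2]$, and its image contains the ball of radius $1-O(T)$ about 0. Given $t$, the endpoint density is thus at most $Ct^{-d}$, vanishes outside $\mathcal B_{Ct}(x)$, and is at least $ct^{-d}$ on $\mathcal B_{ct}(x)$. Averaging over $t$ gives a density at most $C\|x-z\|^{1-d}$ that is bounded below near the diagonal.

Along an edge, $\|\ddot x\|\le C\|\dot x\|$, so the velocity changes by a relative amount $O(T)$. Seen from either endpoint, the edge stays within angle $O(T)$ of its chord and within twice the chord's length.

Collisions can only lower the density, so the upper bounds persist. A bounded Lipschitz domain has the uniform cone property. That is, each boundary point $x$ has a neighborhood and an open cone, of fixed height and aperture, whose translate to any point of $\mathbb X_f$ in that neighborhood lies in the interior. This implies the volume condition.

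Take $z$ on the axis of the cone, close to $x$. Every edge between a free point near $x$ and a point near $z$, in either direction, stays in the cone attached to the former. In case (b) this uses that $T$ is small. So $x$ and $z$ lead to each other. An interior point and any sufficiently close point also lead to each other. The interior is connected, so the required chains exist. ∎

## Appendix B

This appendix proves Lemma 9, which states that all late iterations of RRT are regular.

**Proof:** *The nodes become dense.* Suppose that $x$ leads to $z$ and that $x$ is almost surely in the closure of $\bigcup_mV_m$. Once a node is within $\epsilon$ of $x$, every sample in $\mathcal B_\epsilon(x)$ selects a node within $3\epsilon$ of $x$. For small $\epsilon$, each later iteration then adds a node in $\mathcal B_\epsilon(z)$ with probability bounded below. Hence $z$ is almost surely in the closure as well. Following chains from $x_0$ to a countable dense set shows that the covering radius $\sup_y\operatorname{dist}(y,V_m)$ tends to zero.

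*(R1).* By compactness, there are $\epsilon>0$, finitely many points $y_i\in\mathbb X_f$, and sets $W_i$ covering $\mathbb X_f$, such that $p\ge c$ on $(\mathcal B_{2\epsilon}(y_i)\cap\mathbb X_f)\times W_i$. Once the covering radius is at most $\epsilon$, a sample in $\mathcal B_\epsilon(y_i)$ selects a node in $\mathcal B_{2\epsilon}(y_i)$. So (R1) holds from then on.

*(R2).* For large $m$, take an $h_m/2$-net of $\mathbb X_f$ with at most $m$ points. Suppose that the covering radius is at most $\epsilon$ at iteration $\lfloor m/2\rfloor$. By (R1), the conditional probability that some net ball contains no node of $V_{m-1}$ is at most $m(1-ch_m^d)^{m/3}$. This is at most $m^{-2}$ if the constant in $h_m$ is large. The Borel–Cantelli lemma gives (R2).

*(R3).* Let $H_m=\int_{\mathbb X_f}\operatorname{dist}(y,V_m)^d\,dy$. Balls of volume $1/(2m)$ about the nodes cover at most half of $\mathbb X_f$, so $H_m\ge c/m$. Under (R1), iteration $m$ at least halves the distance at $y$ with probability at least $c\operatorname{dist}(y,V_{m-1})^d$. By the Cauchy–Schwarz inequality,
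$$
\mathbb E[H_{m-1}-H_m\mid\mathcal F_{m-1}]\ge c\int_{\mathbb X_f}\operatorname{dist}(y,V_{m-1})^{2d}\,dy\ge cH_{m-1}^2 .
$$
Under (R2), $H_{m-1}-H_m\le\omega h_m^{2d}$. At iterations satisfying (R1) and (R2), the variables $(H_{m-1}-H_m)/H_{m-1}^2$ thus lie in $[0,C\log^2m]$ and have conditional means at least $c$. They are also at most $1/H_m-1/H_{m-1}$. The martingale strong law gives $1/H_m\ge cm/2$ for all large $m$.

*(R4).* The claim is trivial for $s\ge1$. Otherwise assume (R2) and put $h'=\max(h_m,s)$. If the sample $x$ has $\|x-y\|\ge4h'$, the selected node is at distance at least $\|x-y\|/2$ from $\mathcal B_s(y)$. These samples contribute at most $Cs^d\int_{\mathbb X_f}\|x-y\|^{\sigma-d}dx\le Cs^d$. By (2), the other samples contribute at most $Ch'^{\,d}s^\sigma\le Ch_m^ds^\sigma+Cs^d$. ∎

## Appendix C

This appendix proves Lemma 17, which determines the best cost available at a given rank.

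**Proof:** Define the *waste* of an edge as $t(1-u_1)\ge0$. The duration of a word equals its total waste plus the first coordinate of its endpoint.

Given $u$, the waste is uniform on $[0,T(1-u_1)]$, so its unconditional density is at most $\kappa$. Hence $k$ independent edges have total waste at most $\varepsilon$ with probability at most $(\kappa\varepsilon)^k/k!$. For integer $R$, there are $\binom Rk\le R^k/k!$ words of depth $k$ and rank at most $R$.

**Part (a).** An interior solution word has waste at most 1. If it has rank $R$ and depth above $R^{2/3}$, consider its prefix of depth $k=\lceil R^{2/3}\rceil$. The expected number of words of depth $k$, rank at most $R$ and waste at most 1 is at most
$$
\frac{(\kappa R)^k}{(k!)^2}\le\Big(\frac{e^2\kappa R}{k^2}\Big)^k .
$$
This is summable in $R$, and the Borel–Cantelli lemma gives (a).

**Part (b), lower bound.** Consider a solution word of depth $k$ and error at most $\varepsilon$. Its duration lies in $[L,L+\varepsilon]$ and its waste is at most $\varepsilon$. At least $K$ of its edges last at least $(L-(K-1)T)/k$, since otherwise its duration would be below $L$. Each of these edges has $1-u_1\le Ck\varepsilon$.

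For a fixed word, there are at most $k^K$ ways to choose these $K$ edges. For each choice:

- their controls satisfy the condition with probability at most $C(k\varepsilon)^{\alpha K}$;
- independently, the other edges have total waste at most $\varepsilon$ with probability at most $(\kappa\varepsilon)^{k-K}/(k-K)!$;
- given everything except the duration of one chosen edge, the total duration lies in $[L,L+\varepsilon]$ with probability at most $\varepsilon/T$.

Sum over words and put $j=k-K$. For every $\eta>0$,
$$
\mathbb P(Z(R)\le\varepsilon)\le CR^K\varepsilon^{\alpha K+1}\sum_{j\ge0}(j+K)^{(1+\alpha)K}\frac{(\kappa R\varepsilon)^j}{(j!)^2}
\le C_\eta R^K\varepsilon^{\alpha K+1}e^{2(1+\eta)\sqrt{\kappa R\varepsilon}} .
$$
The last step bounds the polynomial factor by $C_\eta(1+\eta)^{2j}$ and uses $\sum_jx^j/(j!)^2\le e^{2\sqrt x}$.

Take $\varepsilon=a(\log R)^2/R$ with $0<a<C_*$. Since $\gamma=(\alpha-1)K+1$, the bound is
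$$
R^{-\gamma+2(1+\eta)\sqrt{\kappa a}+o(1)},
$$
which has a negative exponent for small $\eta$. Apply the Borel–Cantelli lemma along $R=\lfloor(1+\eta)^i\rfloor$ and use that $Z$ is nonincreasing. Letting $\eta\to0$ and then $a\to C_*$ gives $\liminf Z(R)R/(\log R)^2\ge C_*$.

**Part (b), upper bound.** Fix $\eta\in(0,1)$. Constants may now depend on $\eta$. The construction first produces many nodes close to the root, and then extends one of them to the goal.

*Blocks of short edges.* Choose $\zeta>0$ so that
$$
\kappa'=\frac1T\,\mathbb E\Big[\frac{\mathbf 1\{1-u_1\ge\zeta\}}{1-u_1}\Big]\ge\frac\kappa{1+\eta}.
$$
Call an edge *oblique* if $1-u_1\ge\zeta$. Restricted to this event, the waste has density exactly $\kappa'$ on $[0,\zeta T]$, and the duration is at most $1/\zeta$ times the waste.

By Stirling's formula, fix $j$ with $j^{2j}/(j!)^2>e^{2j/(1+\eta)}$. For large integer $R$, set
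$$
g=\Big\lceil\frac{(1+\eta)^2\gamma\log R}{2j}\Big\rceil,\qquad R_1=\lfloor R/g\rfloor,\qquad\varepsilon_1=\frac{j^2}{\kappa'R_1}.
$$
A *block* extends a word by $j$ oblique edges whose letters sum to at most $R_1$ and whose wastes sum to at most $\varepsilon_1$. The number of blocks extending a given word has mean
$$
\binom{R_1}j\frac{(\kappa'\varepsilon_1)^j}{j!}\longrightarrow\frac{j^{2j}}{(j!)^2}.
$$
Its second moment is bounded in $R$. Indeed, it is at most the size of generation $j$ of a branching process with $\operatorname{Binomial}(R_1,j^2/R_1)$ offspring.

Successive blocks form a Galton–Watson process with bounded offspring variance and mean at least $e^{2j/(1+\eta)}\ge e$. The second moment of generation $g$ is therefore at most a constant times its squared mean. By the Paley–Zygmund inequality, this generation has at least $\frac12R^{(1+\eta)\gamma}$ members with probability at least $c$.

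*Many nodes near the root.* Start such a process from every one-letter word $(i)$ with $i\le\eta R$ and duration at most $\eta(\log R)^2/R$. Each $i$ qualifies and succeeds with probability at least $c(\log R)^2/R$, independently of the others. So with probability at least $1-e^{-c(\log R)^2}$, there are at least $\frac12R^{(1+\eta)\gamma}$ words with:

- common depth $1+gj$;
- rank at most $(1+\eta)R$;
- duration $o(1)$;
- waste at most $g\varepsilon_1+2\eta(\log R)^2/R\le\big((1+\eta)^5C_*+2\eta+o(1)\big)(\log R)^2/R$.

*Reaching the goal.* Try to extend each of these words by $K$ edges, each with letter at most $\eta R/K$ and with $u_1\ge1-1/R$. At each stage take the first suitable child.

The first $K-1$ durations must lie in a small fixed interval around $L/K$. Since $0<L/K<T$, this interval can be chosen so that the remaining distance to the goal lies in a fixed compact subinterval of $(0,T)$. Each of these stages succeeds with probability at least $cR^{1-\alpha}$.

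The last edge must end with $x_1\in[L,L+1/R]$. Given its control, this allows an interval of durations of length at least $1/R$. That stage succeeds with probability at least $cR^{-\alpha}$.

One attempt thus succeeds with probability at least $cR^{-\gamma}$. Given the pairs of depth at most $1+gj$, the attempts are independent, so they all fail with probability at most $\exp(-cR^{\eta\gamma})$. A successful attempt adds at most $(KT+1)/R$ in waste and overshoot. The resulting word has duration $L+o(1)$, so it is interior and valid.

All failure probabilities are summable over integer $R$. Almost surely, for all large $R$,
$$
Z\big((1+2\eta)R\big)\le\big((1+\eta)^5C_*+2\eta+o(1)\big)\frac{(\log R)^2}R .
$$
Letting $\eta\to0$ gives $\limsup Z(R)R/(\log R)^2\le C_*$. ∎
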